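# Functional linear model with Gaussian errors and a covariate observed on a response-dependent window

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider a functional linear model in which each curve is recorded on a window that depends on the response in an arbitrary, unknown way. Given the response, the window is independent of the curve. The regression error is Gaussian and the law of the curve is nonparametric. The only coverage condition is that any two cells of a fixed cover of the domain are seen together with probability bounded below. There may be no complete curve, and no value of the response at which all parts of the domain can be seen.

Under bounds on the moments and parameters, we estimate the error variance at the rate $n^{-1/2}\exp(C\log n/\log\log n)$. Under additional conditions on kurtosis, localization and eigenvalue decay, the prediction error attains the complete-data minimax rate up to a factor of the same form. We prove that such a factor is unavoidable in this class, even if the window mechanism is known. In the same class, the covariance operator and the optimal curve reconstruction cannot be estimated faster than logarithmically. The upper bounds extend to responses missing at random when respondents are comparable to the population. With uniform errors, the slope can fail to be identified.

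**Key words:** Functional linear model; Partially observed curves; Outcome-dependent missingness; Lack of overlap; Error variance; Minimax rates.

## 1 Introduction

The functional linear model relates a real response $Y$ to a random curve $X\in L^2([0,1])$ through

$$Y=\theta_0+\langle\theta,X\rangle+\varepsilon, \tag{1.1}$$

where $\varepsilon$ is centered, independent of $X$, and has variance $\sigma^2>0$. Its theory for complete curves is well developed: see Hall and Horowitz (2007), Crambes et al. (2009) and Cai and Yuan (2012). If the eigenvalues of the covariance, relative to the norm that bounds $\theta$, decay like $k^{-\alpha}$, the minimax squared prediction error has order $n^{-\alpha/(\alpha+1)}$.

Often one records only the restriction $X^O$ of the curve to a window $O$, made of one or several intervals. Kraus (2015) and Kneip and Liebl (2020) reconstruct the missing part when $O$ is independent of the curve. Wang et al. (2022) study regression with such data. Crambes, Daayeb, Gannoun and Henchiri (2023) combine reconstruction with the imputation of missing responses, and conclude from their bounds that reconstruction governs the prediction rate. For noisy discrete measurements at independent times, the minimax rates are due to Yan and Yao (2026). Liebl and Rameseder (2019) estimate the mean and covariance under a particular form of dependence between window and curve.

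The application in Crambes et al. (2023) raises a question that these theories leave open. There the curve is an electricity price as a function of residual demand. Its window is the range of demand reached during the day, and the response is the production on that same day. One therefore expects the window to move with the response. To isolate this difficulty, we assume

$$O\ \text{is independent of}\ X\ \text{given}\ Y,\qquad \varepsilon\sim N(0,\sigma^2). \tag{1.2}$$

We call the conditional law of $O$ given $Y$ the *mechanism*. It is unknown, need not be smooth, and may be deterministic.

Selection on the response biases least squares (Little, 1992). The usual remedies need complete cases, either at every response value (Robins et al., 1994) or at least at some, as in truncated regression and outcome-dependent sampling (Hausman and Wise, 1977; Lawless et al., 1999). Otherwise one typically specifies a parametric law for the covariate. Here we have neither complete cases nor such a law. Different parts of the covariance may be visible only in disjoint subpopulations, so that inverse probability weights do not exist.

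Our objective is to determine the cost of this dependence. Put

$$L_n=\frac{\log n}{\log\log n},\qquad\text{so that }e^{CL_n}=n^{o(1)}.$$

Consider the class of models defined in Section 2.4, which requires that any two cells of a cover be seen together with probability bounded below. We show that the minimax rates for the squared prediction error and for $\sigma^2$ are

$$n^{-\alpha/(\alpha+1)}e^{\Theta(L_n)}\qquad\text{and}\qquad n^{-1/2}e^{\Theta(L_n)}.$$

Here $\Theta(L_n)$ lies between two positive multiples of $L_n$. The lower bounds need the conditions on the cover and the class constants given in Corollary 4.2. Thus arbitrary dependence on the response preserves the complete-data exponents, but rules out the exact complete-data rates. In the same class the optimal reconstruction cannot be learned at any polynomial rate. Regression is therefore much easier than reconstruction in this setting.

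The estimator uses two known ideas. The first is Tweedie's formula (Robbins, 1956; Efron, 2011), which yields normal equations at a single value of the response. The second is polynomial extrapolation of analytic functions, studied by Demanet and Townsend (2019) and used for truncated densities by Daskalakis et al. (2021). The lower bounds require a new construction, which hides a change of parameter in whichever part of the curve is missing. To our knowledge, the rates above have no earlier counterpart, even for finite-dimensional covariates.

Curves are assumed to be recorded without error throughout their windows. Our results do not cover designs in which distant locations are never seen together, a separate difficulty that the electricity data also present.

Section 2 gives the estimator and the upper bounds. Section 3 adds missing responses, and Section 4 gives the lower bounds. The proofs follow the references.

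## 2 Partially observed covariate

We observe $n$ independent copies $(Y_i,O_i,X_i^{O_i})$ from the model (1.1)–(1.2).

### 2.1 Identification

Write $S=\theta_0+\langle\theta,X\rangle$, and let $\varphi_\sigma$ be the $N(0,\sigma^2)$ density. For an integrable function $W$ of $X$, define

$$F_W(y)=\mathbb E[W\varphi_\sigma(y-S)].$$

Then $f=F_1$ is the density of $Y$, and $F_W(y)=f(y)\,\mathbb E(W\mid Y=y)$. The function $F_W$ is entire, whatever the law of $X$.

**Proposition 2.1** *Assume (1.1), (1.2), $\mathbb E\|X\|^2<\infty$, and $\mathbb P(u\in O,\,v\in O)>0$ for almost every $(u,v)$. Then the law of the observations determines $\sigma^2$ and, up to almost sure equality, the regression function $\theta_0+\langle\theta,X\rangle$.*

This applies, for example, to $O=[0,(1+e^{-Y})^{-1}]$, for which no curve is complete.

Recovering $\mathbb EW=\int F_W$ requires extrapolation to the whole real line, which is very unstable. We avoid this step. Fix $r\ge0$, and let $H^r$ be the Sobolev space on $[0,1]$, with $H^0=L^2$ and $\|\cdot\|\le\|\cdot\|_{H^r}$. For $b=(b_0,b_1)$ in the Hilbert space $\mathbb B=\mathbb R\times H^r$, put

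$$U_b=b_0+\langle b_1,X\rangle,\qquad G(b,b')=F_{U_bU_{b'}}(0)=\mathbb E[\varphi_\sigma(S)U_bU_{b'}],\qquad \ell(b)=F_{U_b}'(0).$$

Let $\beta=(\theta_0,\theta)/\sigma^2$, so that $U_\beta=S/\sigma^2$. Differentiating the Gaussian density gives

$$\ell(b)=G(\beta,b),\qquad f''(0)=G(\beta,\beta)-f(0)/\sigma^2 .$$

Hence $\beta$ maximizes $2\ell(b)-G(b,b)$. The maximum is $Q=G(\beta,\beta)$, and

$$\sigma^2=\frac{f(0)}{Q-f''(0)}. \tag{2.1}$$

These equations involve one response value, and only two locations of the curve at a time.

### 2.2 Estimation of the moments

Fix intervals $I_1,\dots,I_M$ covering $[0,1]$, called cells. Fix also $C^\infty$ functions $\chi_1,\dots,\chi_M$ with sum one, such that $\chi_j$ vanishes outside $I_j$. Let $\Lambda\ge1$ be the constant in the assumptions below, and set

$$B=3\Lambda^2,\qquad d=\lceil 2L_n\rceil.$$

Let $e(y)\in\mathbb R^{d+1}$ be the vector of orthonormal Legendre polynomials of degree at most $d$ on $[-B,B]$, extended by zero outside this interval. Define

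$$\widehat f(y)=e(y)^\top\frac1n\sum_{i=1}^ne(Y_i),\qquad D_i^{jk}=\mathbb 1\{I_j\cup I_k\subset O_i\},\qquad \widehat A^{jk}=\frac1n\sum_{i=1}^nD_i^{jk}e(Y_i)e(Y_i)^\top .$$

If $W$ depends only on the restriction of $X$ to $I_j\cup I_k$, we estimate $F_W$ by

$$\widehat F_W^{jk}(y)=e(y)^\top(\widehat A^{jk})^{-1}\frac1n\sum_{i=1}^nD_i^{jk}e(Y_i)\widehat f(Y_i)W_i, \tag{2.2}$$

and by zero if the matrix is singular. This is the polynomial regression of $\widehat f(Y_i)W_i$ on $Y_i$ among the curves seen on both cells. We evaluate it at $y=0$, even if none of these curves has a response near zero.

### 2.3 Estimation of θ and prediction

Put $U_{b,j}=b_0/M+\langle b_1,\chi_jX\rangle$, so that $U_b=\sum_jU_{b,j}$. Define

$$\widehat G(b,b')=\sum_{j,k=1}^M\widehat F^{jk}_{U_{b,j}U_{b',k}}(0),\qquad \widehat\ell(b)=\sum_{j=1}^M\big(\widehat F^{jj}_{U_{b,j}}\big)'(0).$$

Let $\widehat\beta$ maximize $2\widehat\ell(b)-\widehat G(b,b)$ over $\|b\|_{\mathbb B}\le\Lambda^2$, and let $\widehat Q$ be the maximum. It exists because $\widehat G$ is a bounded symmetric form of finite rank. Following (2.1), set

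$$\widehat\sigma^2=\frac{\widehat f(0)}{\widehat Q-\widehat f''(0)},\qquad(\widehat\theta_0,\widehat\theta)=\widehat\sigma^2\widehat\beta,$$

where $\widehat\sigma^2$ is clipped to $[1/\Lambda,\Lambda]$, and equals one if the denominator vanishes. For an independent complete curve $X_{new}$, the prediction error is

$$\mathcal E=\mathbb E\Big[\big(\widehat\theta_0-\theta_0+\langle\widehat\theta-\theta,X_{new}\rangle\big)^2\,\Big|\,\text{data}\Big].$$

### 2.4 Assumptions

Fix $\alpha>1$.

**(A.1)** $\mathbb E\|X\|^4\le\Lambda$, $\ |\theta_0|+\|\theta\|_{H^r}\le\Lambda$, and $1/\Lambda\le\sigma^2\le\Lambda$.

**(A.2)** $\mathbb P(I_j\cup I_k\subset O)\ge1/\Lambda$ for all $j,k$.

**(A.3)** $\mathbb E\langle\chi_jg,X\rangle^4\le\Lambda\,(\operatorname{Var}\langle g,X\rangle)^2$ for all $j$ and all $g\in L^2$.

**(A.4)** The $k$-th eigenvalue of the quadratic form $g\mapsto\operatorname{Var}\langle g,X\rangle$ on $H^r$ is at most $\Lambda k^{-\alpha}$.

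We write $\mathcal P$ for the class of models satisfying (1.1), (1.2) and (A.1)–(A.4).

Assumption (A.2) is unconditional: a pair of cells may be visible only on an unknown, irregular set of responses. For single-interval windows it implies that some curves are complete. For windows with a gap it does not, as the example in Section 4 shows.

Assumption (A.3) combines bounded kurtosis with stability under smooth cutoffs. It holds, for $\Lambda$ large, if $X$ is centered, has independent scores of bounded kurtosis, and multiplication by each $\chi_j$ is bounded on the reproducing kernel Hilbert space of its covariance. Examples are Brownian motion and Matérn processes. Cosine expansions with such scores and eigenvalues of order $k^{-a}$ also qualify, when the $\chi_j$ are constant near $0$ and $1$.

For $r=0$, (A.4) is the usual bound on the eigenvalues of the covariance operator. For a Matérn process with eigenvalues of order $k^{-a}$, it holds with $\alpha=a+2r$.

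### 2.5 Asymptotic results

Let

$$\rho_n=n^{-1/2}\exp(C_0L_n),$$

where $C_0$ is a sufficiently large constant depending only on $\Lambda$. All statements in this subsection are uniform over the models (1.1)–(1.2) satisfying the stated assumptions. In particular, they are uniform over mechanisms.

**Proposition 2.2** *Under (A.1)–(A.2), there are events $\mathcal G_n$ with $\mathbb P(\mathcal G_n)\to1$ such that, for large $n$:*

*(i) on $\mathcal G_n$, $|\widehat f^{(\nu)}(0)-f^{(\nu)}(0)|\le\rho_n$ for $\nu=0,1,2$;*

*(ii) for every square integrable $W$ as in (2.2) and $\nu=0,1$,*

$$\mathbb E\Big[\mathbb 1_{\mathcal G_n}\big((\widehat F_W^{jk})^{(\nu)}(0)-F_W^{(\nu)}(0)\big)^2\Big]\le\rho_n^2\,\mathbb EW^2 .$$

Thus these moments are estimated as well as averages of $\rho_n^{-2}=n^{1-o(1)}$ complete observations.

**Theorem 2.3** *Under (A.1)–(A.2), $\ \widehat\sigma^2-\sigma^2=\mathcal O_p(\rho_n)$, and $\mathcal E\to0$ in probability.*

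Using the sample variance of $Y$, the same rate follows for the explained variation $1-\sigma^2/\operatorname{Var}Y$.

**Theorem 2.4** *Under (A.1)–(A.4),*

$$\mathcal E=\mathcal O_p\big(\rho_n^{2\alpha/(\alpha+1)}\big)=\mathcal O_p\big(n^{-\alpha/(\alpha+1)}e^{2C_0L_n}\big).$$

The estimator does not use $\alpha$. The constant $C_0$ can be large, and we make no claim about moderate sample sizes.

**Remark 1** If $O$ is independent of $(X,Y)$, one can instead take $G(b,b')=\mathbb EU_bU_{b'}$, $\ell(b)=\mathbb EYU_b$, $\beta=(\theta_0,\theta)$ and $\sigma^2=\mathbb EY^2-Q$. With available-case averages in place of (2.2), the same proofs give both rates with $\rho_n=n^{-1/2}$. The extra factor in Section 4 is therefore caused by the dependence on the response, and not by the absence of complete curves alone.

## 3 Partially observed covariate and missing data on the response

Let $\delta=1$ if $Y$ is observed and $\delta=0$ otherwise. As in Crambes and Henchiri (2019) and Crambes et al. (2023), suppose that

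$$\mathbb P(\delta=1\mid X,Y)=\pi(X).$$

The unknown function $\pi$ may involve the unobserved part of the curve. We now require $O$ to be independent of $X$ given $Y$ and $\delta=1$. The missingness of each variable may thus depend on the other. We also assume that respondents are comparable to the population.

**(A.5)** $\pi(X)\le\Lambda\,\mathbb P(\delta=1)$, and $\mathbb EU^2\le\Lambda\,\mathbb E(U^2\mid\delta=1)$ for every continuous affine function $U$ of $X$.

Under (A.3), this holds with a large enough constant for every fixed $\pi$ that is almost surely positive, by the truncation argument used for (P.3) below. In particular it holds for logistic mechanisms. It also allows $\mathbb P(\delta=1)\to0$.

**Theorem 3.1** *In this setting, let $\varepsilon$ be Gaussian. Assume (A.1), (A.3), (A.4) and (A.5), and let (A.2) hold conditionally on $\delta=1$. Apply the estimator to the $n_1$ respondents, with $\Lambda^4$ in place of $\Lambda$. Conditionally on the response indicators, as $n_1\to\infty$,*

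$$\widehat\sigma^2-\sigma^2=\mathcal O_p(\rho_{n_1}),\qquad\mathcal E=\mathcal O_p\big(\rho_{n_1}^{2\alpha/(\alpha+1)}\big).$$

*Here $C_0$ corresponds to $\Lambda^4$, and $X_{new}$ is drawn from the whole population.*

## 4 Lower bounds

In this section all responses are observed, and the mechanism is fixed and known.

We call a mechanism *covering* if, for each pair $j,k$, the function $y\mapsto\mathbb P(I_j\cup I_k\subset O\mid Y=y)$ is not almost everywhere zero.

We call it *separated* if there are disjoint nonempty open intervals $V_1,\dots,V_m\subset[0,1]$ and compact sets $J_1,\dots,J_m\subset\mathbb R$ such that

$$\bigcap_{l=1}^mJ_l=\emptyset,\qquad O\cap V_l=\emptyset\ \text{ whenever }Y\notin J_l. \tag{4.1}$$

**Example.** Take three disjoint open intervals $V_1,V_2,V_3$, no two of which meet the same cell. They may be arbitrarily short. Let the window miss only $V_l$ when $Y\in[2l,2l+1]$, and miss all three for other responses. Any two cells avoid one of the gaps, so this mechanism is covering. It is separated, with $J_l=\bigcup_{k\ne l}[2k,2k+1]$. No curve is complete.

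**Theorem 4.1** *Let $\alpha>2r+1$, and fix a covering, separated mechanism. For $\Lambda$ large enough, there is $c>0$ such that, for large $n$,*

$$\inf_{\widehat\theta_0,\widehat\theta}\ \sup\ \mathbb P\big(\mathcal E\ge n^{-\alpha/(\alpha+1)}e^{cL_n}\big)\ge\frac13,\qquad
\inf_{\widehat\sigma^2}\ \sup\ \mathbb P\big(|\widehat\sigma^2-\sigma^2|\ge n^{-1/2}e^{cL_n}\big)\ge\frac13 .$$

*The infima are over all estimators. The suprema are over the models in $\mathcal P$ with this mechanism.*

Combining this with Theorems 2.3 and 2.4 gives the announced rates.

**Corollary 4.2** *Let $\alpha>2r+1$, let the cover admit three intervals as in the example, and let $\Lambda$ be large enough. The minimax rates in probability over $\mathcal P$ are $n^{-\alpha/(\alpha+1)}e^{\Theta(L_n)}$ for $\mathcal E$ and $n^{-1/2}e^{\Theta(L_n)}$ for $|\widehat\sigma^2-\sigma^2|$.*

We do not determine the constant multiplying $L_n$. The least favorable laws have finitely many scores with polynomial tails, and we make no claim for subclasses with light tails.

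The next result shows that the intermediate targets of a reconstruction method are far harder to estimate than the regression itself.

**Proposition 4.3** *Let $\alpha>2r+1$. Fix a covering mechanism under which some open interval $V\subset[0,1]$, of length in $(0,1)$, is missed whenever $Y>y_0$. Put $O_*=[0,1]\setminus V$. Let $\mathcal L$ be the best affine reconstruction of $X$ from $X^{O_*}$, and let $\Gamma$ be the covariance operator. For $\Lambda$ large enough there is $c>0$ such that, for large $n$ and all estimators $\widehat\Gamma,\widehat{\mathcal L}$, each of the events*

$$\|\widehat\Gamma-\Gamma\|_{op}\ge\frac c{\log n},\qquad
\mathbb E\Big[\big\|\widehat{\mathcal L}(X_{new}^{O_*})-\mathcal L(X_{new}^{O_*})\big\|^2\,\Big|\,\text{data}\Big]\ge\frac c{(\log n)^2}$$

*has probability at least $1/3$ under some model in $\mathcal P$ with this mechanism.*

Finally, some condition on the error law is indispensable.

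**Proposition 4.4** *Let $\alpha>2r+1$, and fix a covering, separated mechanism. Let $\varepsilon$ be uniform on a sufficiently short, known, centered interval. For $\Lambda$ large enough, there are two models satisfying (A.1)–(A.4), with injective covariance operators and different slopes, under which the observations have the same law.*

## References

Cai, T. T. and Yuan, M. (2012). Minimax and adaptive prediction for functional linear regression. *Journal of the American Statistical Association*, **107**, 1201–1216.

Cohen, A., Daubechies, I., and Vial, P. (1993). Wavelets on the interval and fast wavelet transforms. *Applied and Computational Harmonic Analysis*, **1**, 54–81.

Crambes, C., Daayeb, C., Gannoun, A., and Henchiri, Y. (2023). Functional linear model with partially observed covariate and missing values in the response. *Journal of Nonparametric Statistics*, **35**.

Crambes, C. and Henchiri, Y. (2019). Regression imputation in the functional linear model with missing values in the response. *Journal of Statistical Planning and Inference*, **201**, 103–119.

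Crambes, C., Kneip, A., and Sarda, P. (2009). Smoothing splines estimators for functional linear regression. *The Annals of Statistics*, **37**, 35–72.

Daskalakis, C., Kontonis, V., Tzamos, C., and Zampetakis, M. (2021). A statistical Taylor theorem and extrapolation of truncated densities. *Conference on Learning Theory*.

Demanet, L. and Townsend, A. (2019). Stable extrapolation of analytic functions. *Foundations of Computational Mathematics*, **19**, 297–331.

Efron, B. (2011). Tweedie's formula and selection bias. *Journal of the American Statistical Association*, **106**, 1602–1614.

Hall, P. and Horowitz, J. L. (2007). Methodology and convergence rates for functional linear regression. *The Annals of Statistics*, **35**, 70–91.

Hausman, J. A. and Wise, D. A. (1977). Social experimentation, truncated distributions, and efficient estimation. *Econometrica*, **45**, 919–938.

Kneip, A. and Liebl, D. (2020). On the optimal reconstruction of partially observed functional data. *The Annals of Statistics*, **48**, 1692–1717.

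Kraus, D. (2015). Components and completion of partially observed functional data. *Journal of the Royal Statistical Society: Series B*, **77**, 777–801.

Lawless, J. F., Kalbfleisch, J. D., and Wild, C. J. (1999). Semiparametric methods for response-selective and missing data problems in regression. *Journal of the Royal Statistical Society: Series B*, **61**, 413–438.

Liebl, D. and Rameseder, S. (2019). Partially observed functional data: the case of systematically missing parts. *Computational Statistics and Data Analysis*, **131**, 104–115.

Little, R. J. A. (1992). Regression with missing X's: a review. *Journal of the American Statistical Association*, **87**, 1227–1237.

Robbins, H. (1956). An empirical Bayes approach to statistics. *Proceedings of the Third Berkeley Symposium*, **1**, 157–163.

Robins, J. M., Rotnitzky, A., and Zhao, L. P. (1994). Estimation of regression coefficients when some regressors are not always observed. *Journal of the American Statistical Association*, **89**, 846–866.

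Wang, Y., Lai, T., Jiang, B., Kong, L., and Zhang, Z. (2022). Functional linear regression for partially observed functional data. In *Advances and Innovations in Statistics and Data Science*. Springer, Cham.

Yan, S. and Yao, F. (2026). Functional linear regression from sparse to dense designs: a pooling-ridge method and minimax optimality. arXiv:2608.25468.

## Supplementary material: Proofs

Positive constants $c,C$ may change from line to line. They never depend on $n$ or $d$. For a real random variable, $\|\cdot\|_p$ denotes the $L^p$ norm.

### Proof of Proposition 2.1

For almost every $(u,v)$, both $W=X(u)$ and $W=X(u)X(v)$ are integrable. Put $p(y)=\mathbb P(u,v\in O\mid Y=y)$. By (1.2),

$$\mathbb E\big(W\mathbb 1\{u,v\in O\}\mid Y=y\big)=p(y)F_W(y)/f(y).$$

The left side, $p$ and $f$ are determined by the observed law. Hence $F_W$ is determined on a set of positive Lebesgue measure, and then everywhere by analyticity. This determines $\mathbb EW=\int F_W$ and $\mathbb EYW=\int yF_W(y)\,dy$. All first and second moments of $(X,Y)$ are therefore determined. So are the least squares projection of $Y$ on $(1,X)$ and its residual variance. ∎

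### Proof of Proposition 2.2

We use two classical inequalities for a real polynomial $P$ of degree at most $d$ on an interval $I$. They are those of Markov and Remez:

$$\sup_I|P'|\le\frac{2d^2}{|I|}\sup_I|P|,\qquad \sup_I|P|\le\Big(\frac{4|I|}{|E|}\Big)^d\sup_E|P|\quad(E\subset I,\ |E|>0).$$

Also $|e(y)|^2\le(d+1)^2/(2B)$. Hence, on $[-B,B]$, a polynomial $P=e^\top z$ satisfies

$$\sup|P^{(\nu)}|\le Cd^{2\nu+1}|z|,\qquad\nu=0,1,2. \tag{P.1}$$

*Approximation.* Fourier inversion gives $\sup|\varphi_\sigma^{(k)}|\le\sigma^{-k-1}\sqrt{k!}$. Let $P_W$ be the Taylor polynomial of $F_W$ at zero, of degree $d$. Since $\log\sqrt{d!}=(1+o(1))\log n$, for large $n$ we have

$$\sup_{[-B,B]}|F_W-P_W|\le\frac{C^d}{\sqrt{d!}}\,\mathbb E|W|\le n^{-1/2}\|W\|_2 . \tag{P.2}$$

The first two derivatives of $P_W$ and $F_W$, and their values, agree at zero.

*The density.* The coefficient vector of $\widehat f-P_1$ is

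$$\frac1n\sum_i\big(e(Y_i)-\mathbb Ee(Y)\big)+\int_{-B}^Be\,(f-P_1).$$

Its mean squared norm is at most $Cd^2/n$. With probability tending to one, its norm is thus at most $d^2/\sqrt n$. On this event, (P.1) and (P.2) give (i), and also $\sup_{[-B,B]}|\widehat f-f|\le Cd^3/\sqrt n$.

*The Gram matrices.* Fix $j,k$ and omit these indices. Put $p(y)=\mathbb P(D=1\mid Y=y)$, so that $A=\mathbb E\widehat A=\int ee^\top pf$. By (A.1), $\|Y\|_2\le2\Lambda^{5/4}$, and hence $\mathbb P(|Y|>B)\le1/(2\Lambda)$. By (A.2), $\int_{-B}^Bpf\ge1/(2\Lambda)$. Since $pf\le\Lambda$, the set

$$E=\{y\in[-B,B]:p(y)f(y)\ge1/(8B\Lambda)\}$$

has measure at least $1/(4\Lambda^2)$.

Let $P=e^\top z$. On a subset of $E$ of measure at least $|E|/2$, we have $P^2\le2|E|^{-1}\int_EP^2$. The Remez inequality on that subset gives

$$|z|^2=\int_{-B}^BP^2\le C^d\int_EP^2\le 8B\Lambda\,C^d\,z^\top Az .$$

So the smallest eigenvalue of $A$ is at least $e^{-Cd}$. Moreover $\mathbb E\|\widehat A-A\|_{op}^2\le Cd^4/n$, and $e^{Cd}=n^{o(1)}$. With probability tending to one, $\|\widehat A^{-1}\|_{op}\le2e^{Cd}$ for all pairs of cells. Let $\mathcal G_n$ be the intersection of this event with the preceding one.

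*The regression.* Decompose

$$\widehat f(Y_i)W_i=P_W(Y_i)+(F_W-P_W)(Y_i)+f(Y_i)\big(W_i-\mathbb E(W_i\mid Y_i)\big)+(\widehat f-f)(Y_i)W_i .$$

Least squares reproduces $P_W$ exactly. Multiply each of the other three terms by $D_ie(Y_i)$ and average over $i$.

- The first average has norm at most $Cd\,n^{-1/2}\|W\|_2$, by (P.2).
- The second is an average of independent vectors, which are centered by (1.2). Its $L^2$ norm is at most $Cd\,n^{-1/2}\|W\|_2$.
- On $\mathcal G_n$, the third has norm at most $Cd^4n^{-1/2}\cdot n^{-1}\sum_i|W_i|$.

Multiplying by $\widehat A^{-1}$ and applying (P.1) proves (ii). ∎

### Proof of Theorem 2.3

Let $(b_p)$ be an orthonormal basis of $\mathbb B$. Parseval's identity gives $\sum_pU_{b_p,j}^2\le C(1+\|X\|^2)$. Apply Proposition 2.2 to each coordinate of $\widehat\ell-\ell$ and $\widehat G-G$, and sum. This yields

$$\mathbb E\,\mathbb 1_{\mathcal G_n}\big(\|\widehat\ell-\ell\|^2+\|\widehat G-G\|_{HS}^2\big)\le C\rho_n^2\,\mathbb E(1+\|X\|^2)^2\le C\rho_n^2 .$$

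The empirical and population criteria therefore differ by $\mathcal O_p(\rho_n)$, uniformly on the ball $\|b\|_{\mathbb B}\le\Lambda^2$. This ball contains $\beta$. With $\Delta=\widehat\beta-\beta$, we obtain

$$\widehat Q-Q=\mathcal O_p(\rho_n),\qquad G(\Delta,\Delta)=\mathcal O_p(\rho_n).$$

Since $\mathbb ES^2\le C$, we have $f(0)=\mathbb E\varphi_\sigma(S)\ge c$. So the denominator in (2.1) is bounded below, and Proposition 2.2(i) gives $\widehat\sigma^2-\sigma^2=\mathcal O_p(\rho_n)$.

For fixed $b$ and $t>0$, the Cauchy–Schwarz inequality gives

$$\|U_b\|_2^2\le\frac{G(b,b)}{\varphi_\sigma(t)}+\|U_b\|_4^2\,\mathbb P(|S|>t)^{1/2}. \tag{P.3}$$

Apply this with $b=\Delta$, the norms being taken over a new curve. The last term is at most $C/t$, so $\|U_\Delta\|_2\to0$ in probability. Finally,

$$\mathcal E\le2\Lambda^2\|U_\Delta\|_2^2+2(\widehat\sigma^2-\sigma^2)^2\|U_\beta\|_2^2, \tag{P.4}$$

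which tends to zero in probability. ∎

### Proof of Theorem 2.4

By (A.3), $\|\langle b_1,\chi_jX\rangle\|_4\le C\|U_b\|_2$. Summing over $j$ shows that $|b_0|\le C\|U_b\|_2$ as well. Therefore

$$\|U_{b,j}\|_4+\|U_b\|_4\le C\|U_b\|_2 .$$

Taking a large fixed $t$ in (P.3), we get

$$c\|U_b\|_2^2\le G(b,b)\le C\|U_b\|_2^2\le C\big(b_0^2+\operatorname{Var}\langle b_1,X\rangle\big).$$

Choose an orthonormal basis $(b_p)$ of $\mathbb B$ that diagonalizes $G$, with eigenvalues $\mu_p$. By (A.4) and the min–max principle, the $k$-th largest eigenvalue is at most $Ck^{-\alpha}$. Hence, for $0<\lambda\le1$,

$$N(\lambda)=\sum_p\frac{\mu_p}{\mu_p+\lambda}\le C\lambda^{-1/\alpha}.$$

Put $R(b)=\widehat\ell(b)-\widehat G(\beta,b)$. Since $\ell=G(\beta,\cdot)$, we have $R=(\widehat\ell-\ell)-(\widehat G-G)(\beta,\cdot)$. Proposition 2.2 and the moment bounds above give

$$\mathbb E\,\mathbb 1_{\mathcal G_n}R(b_p)^2\le C\rho_n^2\mu_p,\qquad \mathbb E\,\mathbb 1_{\mathcal G_n}\big((\widehat G-G)(b_p,b_q)\big)^2\le C\rho_n^2\mu_p\mu_q .$$

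Equip $\mathbb B$ with the norm $\|b\|_\lambda^2=G(b,b)+\lambda\|b\|_{\mathbb B}^2$. For the corresponding dual and Hilbert–Schmidt norms,

$$\|R\|_{\lambda,*}^2=\mathcal O_p\big(\rho_n^2N(\lambda)\big),\qquad\|\widehat G-G\|_{\lambda,HS}=\mathcal O_p\big(\rho_nN(\lambda)\big).$$

Choose $\lambda=\rho_n^{2\alpha/(\alpha+1)}$. The first quantity is then $\mathcal O_p(\lambda)$. The second is $\mathcal O_p(\rho_n^{(\alpha-1)/(\alpha+1)})=o_p(1)$.

The definition of $\widehat\beta$ implies $\widehat G(\Delta,\Delta)\le2R(\Delta)$. With probability tending to one, it follows that

$$\|\Delta\|_\lambda^2\le2\|R\|_{\lambda,*}\|\Delta\|_\lambda+\tfrac12\|\Delta\|_\lambda^2+4\Lambda^4\lambda .$$

Thus $\|\Delta\|_\lambda^2=\mathcal O_p(\lambda)$. We conclude with (P.4) and Theorem 2.3. ∎

### Proof of Theorem 3.1

Since $\mathbb P(\delta=1\mid X,\varepsilon)=\pi(X)$, the error among respondents is still $N(0,\sigma^2)$ and independent of $X$. Given the indicators, the respondents are thus an independent sample from a model (1.1)–(1.2) with the same parameters.

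By (A.5), the expectation of a nonnegative function of $X$ among respondents is at most $\Lambda$ times its population expectation. Also $\operatorname{Var}U\le\Lambda\operatorname{Var}(U\mid\delta=1)$ for affine $U$. Hence the respondents satisfy (A.1)–(A.4) with $\Lambda^4$. Apply Theorems 2.3 and 2.4, and use (A.5) once more to pass to the population loss. ∎

### A lemma for the lower bounds

Let $J_1,\dots,J_m$ be compact sets with empty intersection, where $m\ge2$. Put $\mathcal A(y)=\{l:y\in J_l\}$. For $\nu\in\{1,2\}$ and small $\tau$, let $\gamma_\tau$ be the density of

$$N(\tau,1)\ \text{ if }\nu=1,\qquad N(0,1-2\tau)\ \text{ if }\nu=2 .$$

Writing $\varphi=\varphi_1$, we have $\partial_\tau\gamma_\tau|_{\tau=0}=-\varphi^{(\nu)}$ in both cases.

**Lemma.** *There are a density $q_0$ on $\mathbb R^m$ with finite fourth moments and constants $c_1,C>0$ with the following property. For each large integer $d$ and each $\nu$, there are densities $q_\tau$, $|\tau|\le d^{-4d}$, such that:*

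*(i) $q_0/2\le q_\tau\le3q_0/2$;*

*(ii) if $Z\sim q_\tau$ and $Y$ is the sum of $Z_1+\dots+Z_m$ and an independent noise with density $\gamma_\tau$, then the density $p_\tau$ of $\big(Y,(Z_l)_{l\in\mathcal A(Y)}\big)$ satisfies $|\partial_\tau\log p_\tau|\le Ce^{-c_1d}$.*

**Proof.** *Step 1: a polynomial partition of unity.* We construct real polynomials $H_1,\dots,H_m$ of degree at most $d$, with coefficients bounded by $C^d$, such that

$$\sum_lH_l=1,\qquad|H_l(z)|\le2e^{-cd}\quad\text{for }z\in\mathbb C,\ \operatorname{dist}(z,J_l)\le2\vartheta. \tag{P.5}$$

Here $\vartheta>0$ does not depend on $d$.

After an affine change of variable, assume that all $J_l$ lie in $[0,1]$. By compactness there is $\iota>0$ such that every point of $[0,1]$ is at distance at least $2\iota$ from some $J_l$. Assign each node $k/d$, $0\le k\le d$, to such an index $l$, and set

$$H_l(z)=\sum_{k\text{ assigned to }l}\binom dkz^k(1-z)^{d-k}.$$

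For $z$ in a small complex neighborhood of $J_l$, the number $z^*=|z|/(|z|+|1-z|)$ is within $\iota$ of $J_l$, and $|z|+|1-z|\le e^{\iota^2}$. Hoeffding's inequality for a binomial variable with parameters $(d,z^*)$ gives $|H_l(z)|\le e^{\iota^2d}\cdot2e^{-2\iota^2d}$. This proves (P.5).

*Step 2: the base density.* Let $a_1,\dots,a_{m-1}$ be the standard basis of $\mathbb R^{m-1}$, and let $a_m=0$. We use the coordinates

$$s=\sum_lz_l,\qquad x=\sum_lz_la_l,\qquad\text{in which}\quad \partial_l:=\frac{\partial}{\partial z_l}=\partial_s+a_l\cdot\nabla_x .$$

The Jacobian has modulus one. Take probability densities

$$w(s)\propto(1+s^2)^{-3},\qquad v_0(x)\propto(1+|x|)^{-(m+4)}.$$

Both have finite fourth moments, and

$$(1+|x'|)^{-(m+4)}\le v_0(x+x')/v_0(x)\le(1+|x'|)^{m+4}. \tag{P.6}$$

Let $\kappa$ be a Schwartz probability density on $\mathbb R^{m-1}$ whose Fourier transform is supported in $\{|\omega|\le\vartheta\}$. Put

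$$v=\kappa*v_0,\qquad q_0(s,x)=w(s)v(x).$$

By (P.6), $v$ is comparable to $v_0$, and each fixed derivative of $v$ is bounded in modulus by $Cv_0$.

*Step 3: the perturbation.* Consider the operator $\mathcal T=s-\partial_s$. Integration by parts shows that, for complex $y$ and smooth $g$ with derivatives of polynomial growth,

$$\big((\mathcal Tg)*\varphi\big)(y)=y\,(g*\varphi)(y). \tag{P.7}$$

Also $\mathcal T^kg=(-1)^ke^{s^2/2}\partial_s^k(e^{-s^2/2}g)$. Cauchy's estimate on the disc of radius $1/(4(1+|s|))$ around $s$ therefore gives

$$|H_l(\mathcal T)w^{(k)}(s)|\le\big(Cd(1+|s|)\big)^dw(s),\qquad k=0,1,2. \tag{P.8}$$

Define $q_\tau=q_0+\tau h$, where

$$h=\sum_lH_l(\mathcal T)\,\partial_l^\nu q_0\ \text{ for }|s|\le d,\qquad h=\partial_s^\nu q_0\ \text{ for }|s|>d .$$

Terms containing a derivative in $x$ integrate to zero in $x$, and $\sum_lH_l=1$. Hence $\int h(s,x)\,dx=w^{(\nu)}(s)$ for all $s$, and $\int h=0$. By (P.8), $|h|\le d^{3d}q_0$ for large $d$. This proves (i).

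*Step 4: responses outside $\bigcup_lJ_l$.* Here only $Y$ is observed, with density

$$p_\tau=(w+\tau w^{(\nu)})*\gamma_\tau .$$

Its derivative at $\tau=0$ vanishes. Moreover $p_\tau\ge cw$ and $|\partial_\tau^2p_\tau|\le Cw$. Thus $|\partial_\tau\log p_\tau|\le C|\tau|$, as required.

*Step 5: responses in $\bigcup_lJ_l$.* Now $y$ ranges over a bounded set. Choose $j\notin\mathcal A(y)$ and first integrate out $z_j$. The remaining coordinates are described by

$$\xi=x-sa_j=\sum_{l\ne j}z_l(a_l-a_j).$$

Their joint density with $Y$ is

$$\widetilde p_\tau(\xi,y)=\int q_\tau(s,\xi+sa_j)\,\gamma_\tau(y-s)\,ds .$$

By (P.6), uniformly in $y$ and $\tau$,

$$\widetilde p_\tau\ge c\,v_0(\xi),\qquad|\partial_\tau^2\widetilde p_\tau|\le Cd^{3d}v_0(\xi). \tag{P.9}$$

Write $\mathcal Rg(\xi,y)=\int g(s,\xi+sa_j)\varphi(y-s)\,ds$. Integration by parts gives $\mathcal R\partial_j=\partial_y\mathcal R$. Hence

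$$\partial_\tau\widetilde p_\tau|_{\tau=0}=\mathcal R(h-\partial_j^\nu q_0)=\sum_{l\ne j}\mathcal RH_l(\mathcal T)(\partial_l^\nu-\partial_j^\nu)q_0+\text{remainder}. \tag{P.10}$$

The remainder comes from $|s|>d$. By (P.6) and (P.8), for large $d$ its modulus is at most

$$v_0(\xi)\int_{|s|>d}\big(Cd(1+|s|)\big)^d(1+|s|)^{m+4}\varphi(y-s)\,ds\le e^{-d}v_0(\xi).$$

There are two kinds of terms in the sum in (P.10).

Suppose first that $l\notin\mathcal A(y)$. The operator $\partial_l^\nu-\partial_j^\nu$ has the factor $(a_l-a_j)\cdot\nabla_x$, which commutes with $\mathcal T$. After applying $\mathcal R$, this factor becomes $(a_l-a_j)\cdot\nabla_\xi=\partial/\partial z_l$. The term is thus the derivative in $z_l$ of a function that vanishes at infinity. It disappears when the unobserved coordinate $z_l$ is integrated out.

Suppose next that $l\in\mathcal A(y)$, that is, $y\in J_l$. The function $(\partial_l^\nu-\partial_j^\nu)q_0$ is a fixed linear combination of products $w^{(k)}(s)\,\partial^{\mathbf k}v(x)$, where $k\le2$ and $\mathbf k$ is a multi-index. Put $u=\omega\cdot a_j$, and note that

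$$e^{\mathrm ius}\varphi(y-s)=e^{\mathrm iuy-u^2/2}\varphi(y+\mathrm iu-s).$$

Let $\mathcal F$ denote the Fourier transform. By (P.7), the transform in $\xi$ of $\mathcal RH_l(\mathcal T)(w^{(k)}\partial^{\mathbf k}v)$ equals

$$\Big[H_l(y+\mathrm iu)\,(w^{(k)}*\varphi)(y+\mathrm iu)\,e^{\mathrm iuy-u^2/2}\,(\mathrm i\omega)^{\mathbf k}\,\mathcal F\kappa(\omega)\Big]\,\mathcal Fv_0(\omega).$$

The bracket is smooth and supported in $|\omega|\le\vartheta$. By (P.5) and Cauchy's estimate, its derivatives of any fixed order are bounded by $Ce^{-cd}$. Its inverse Fourier transform is therefore bounded by $Ce^{-cd}(1+|\xi|)^{-(2m+4)}$. Convolving with $v_0$ and using (P.6), we find that the term has modulus at most $Ce^{-cd}v_0(\xi)$.

Finally, integrate out all remaining unobserved coordinates, and let $\bar v_0$ be the corresponding integral of $v_0$. The bounds above and (P.9) give

$$|\partial_\tau p_\tau|\le C\big(e^{-cd}+|\tau|d^{3d}\big)\bar v_0,\qquad p_\tau\ge c\,\bar v_0 .$$

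Since $|\tau|\le d^{-4d}$, this proves (ii). ∎

### Proof of Theorem 4.1

*The models.* Put $a=\alpha-2r>1$. Let $(\psi_k)_{k\ge1}$ be a sufficiently regular orthonormal wavelet basis on $[0,1]$, ordered by level (Cohen et al., 1993). Every open interval contains the support of some $\psi_k$. For $t=r$ and $t=a/2$,

$$\|g\|_{H^t}^2\asymp\sum_kk^{2t}\langle g,\psi_k\rangle^2 .$$

Thus $|g|_*^2=\sum_kk^{-a}\langle g,\psi_k\rangle^2$ is equivalent to the squared dual norm of $H^{a/2}$. Multiplication by $\chi_j$ is bounded on $H^{a/2}$, so $|\chi_jg|_*\le C|g|_*$.

Choose basis elements $g_l$ supported in $V_l$. Let $\zeta_k$ be independent symmetric signs, and set

$$X=\sum_{l=1}^mZ_lg_l+\sum_{k:\,\psi_k\notin\{g_1,\dots,g_m\}}k^{-a/2}\zeta_k\psi_k .$$

Let $P_0$ be the law under which $Z\sim q_0$ is independent of $\zeta$. The vector $Z$ has finite fourth moments and a nonsingular covariance matrix. Therefore, under $P_0$,

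$$\mathbb E\|X\|^4\le C,\qquad\operatorname{Var}\langle g,X\rangle\ge c|g|_*^2,\qquad\|\langle g,X\rangle\|_4\le C|g|_* . \tag{P.11}$$

These bounds imply (A.3) and (A.4) for large $\Lambda$. They persist, with other constants, for all laws whose density with respect to $P_0$ lies in $[1/2,3/2]$.

All the models below have this property. In each of them the density of $Y$ is at least $cw$, so (A.2) holds for large $\Lambda$ because the mechanism is covering.

By (4.1), an observation can be generated from

$$\big(\zeta,\ Y,\ (Z_l)_{l\in\mathcal A(Y)}\big) \tag{P.12}$$

and the known mechanism. It suffices to prove the bounds when (P.12) is observed.

For a small constant $c_2>0$, put

$$d=\Big\lfloor\frac{\alpha-1}{16(\alpha+1)}L_n\Big\rfloor,\qquad\eta=\frac{c_2e^{c_1d}}{\sqrt n},\qquad K=\lfloor\eta^{-2/(\alpha+1)}\rfloor .$$

Then $d^{-4d}\ge n^{-(\alpha-1)/(4(\alpha+1))}$, whereas $\eta K=n^{-(\alpha-1)/(2(\alpha+1))+o(1)}$. For large $n$, therefore, $\eta\le\eta K\le d^{-4d}$, and $K$ exceeds the indices of the $g_l$.

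*The error variance.* Take $\theta_0=0$ and $\theta=\sum_lg_l$. Use the lemma with $\nu=2$. For $\tau\in\{0,\eta\}$, let $Z\sim q_\tau$ be independent of $\zeta$, and let $\sigma^2=1-2\tau$.

The likelihood ratio of one observation (P.12) differs from one by at most $C\eta e^{-c_1d}$. Its chi-square divergence is thus at most $Cc_2^2/n$. For $c_2$ small, the total variation distance between the two sample laws is at most $1/10$. The variances differ by $2\eta$. Every estimator therefore errs by at least $\eta$ with probability at least $9/20$ under one of the two models.

*The prediction error.* Use the lemma with $\nu=1$. For $\omega\in\{-1,1\}^{\{K+1,\dots,2K\}}$, take $\theta_0=0$, $\sigma^2=1$, and

$$\theta^\omega=\sum_lg_l+\eta\sum_{K<k\le2K}\omega_kk^{a/2}\psi_k,\qquad T=\eta\sum_{K<k\le2K}\omega_k\zeta_k,\qquad Z\mid\zeta\sim q_T .$$

This is well defined because $|T|\le\eta K$. Also $\|\theta^\omega\|_{H^r}^2\le C(1+\eta^2K^{\alpha+1})\le C$, so these models belong to $\mathcal P$ for large $\Lambda$.

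We have $Y=\sum_lZ_l+T+\varepsilon$. Given $\zeta$, this is the experiment of the lemma with $\tau=T$. Changing one sign of $\omega$ changes $T$ by $2\eta$ in modulus. As above, neighboring sample laws are within total variation distance $1/10$.

For any estimator, let $\widehat\omega_k\in\{-1,1\}$ be the sign of $\langle\widehat\theta,\psi_k\rangle$, and let $N_{err}$ be the number of wrong signs. Averaging the two-point testing bound over $\omega$ (Assouad's argument) shows that $\mathbb EN_{err}\ge9K/20$ for some $\omega$. Since $N_{err}\le K$, it follows that $\mathbb P(N_{err}\ge K/8)\ge1/3$. On this event, (P.11) gives

$$\mathcal E\ge c\,|\widehat\theta-\theta^\omega|_*^2\ge c\,\eta^2K\ge c\,\eta^{2\alpha/(\alpha+1)} .$$

Both assertions follow, because $\eta\ge n^{-1/2}e^{cL_n}$ for large $n$. ∎

### Proof of Proposition 4.3

With the preceding notation, put $X^0=\sum_kk^{-a/2}\zeta_k\psi_k$. Choose basis elements $g$ supported in $V$ and $\bar g$ supported in $O_*$. Let $t=3\sqrt{\log n}$. Let $N$ be independent of $X^0$, equal to $t$ with probability $t^{-4}$ and to zero otherwise. Consider

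$$X^\pm=X^0+N(\bar g\pm g),\qquad\theta=\bar g,\qquad\theta_0=0,\qquad\sigma^2=1 .$$

Since $\mathbb EN^4=1$, (P.11) holds uniformly in $n$. The density of $Y$ is bounded below by a fixed positive function. Both models thus belong to $\mathcal P$ for large $\Lambda$.

Couple the two models with the same $X^0$, $N$, $\varepsilon$ and window. They have the same response. The observations differ only if $N=t$ and $Y\le y_0$. Since $|\langle\bar g,X^0\rangle|\le1$, this event has probability at most $n^{-2}$ for large $n$. The sample laws are therefore within total variation distance $1/n$.

On the other hand,

$$\|\Gamma^+-\Gamma^-\|_{op}=2\operatorname{Var}N\ge ct^{-2}.$$

The two curves agree on $O_*$. Their best affine reconstructions differ by $2g\widetilde N$, where $\widetilde N$ is the best affine predictor of $N$ from this common restriction. As $\langle\bar g,X\rangle$ is observed on $O_*$,

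$$\mathbb E\widetilde N^2\ge\frac{\operatorname{Cov}(N,\langle\bar g,X\rangle)^2}{\operatorname{Var}\langle\bar g,X\rangle}=\frac{(\operatorname{Var}N)^2}{\operatorname{Var}\langle\bar g,X\rangle}\ge ct^{-4}.$$

The two-point testing bound gives both conclusions. ∎

### Proof of Proposition 4.4

By (4.1) and compactness, for every small enough $t>0$ there is a measurable index $l(s)$ such that $\operatorname{dist}(s,J_{l(s)})>t$ for all real $s$. Let $\varepsilon$ be uniform on $[-t,t]$.

Take $X^0\sim P_0$ as in the proof of Theorem 4.1, and put $S=\sum_l\langle g_l,X^0\rangle$. Choose a basis element $\psi$ distinct from the $g_l$. For a small fixed $\eta>0$, define

$$\theta^\pm=\sum_lg_l\pm\eta\psi,\qquad X^\pm=X^0\mp\eta\langle\psi,X^0\rangle\,g_{l(S)},\qquad\theta_0=0 .$$

Then $\langle\theta^\pm,X^\pm\rangle=S$. Both models have the response $Y=S+\varepsilon$, whose density is positive everywhere, so (A.2) holds for large $\Lambda$. Since $\|\langle g,X^\pm-X^0\rangle\|_4\le C\eta|g|_*$, the bounds (P.11) hold for small $\eta$. They give the remaining assumptions and the injectivity of the covariance operators.

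Finally, $Y\notin J_{l(S)}$, so the window misses $V_{l(S)}$. The curves $X^+$ and $X^-$ agree outside this interval. The observations therefore coincide, although $\theta^+\ne\theta^-$. ∎
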